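\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{thmtools, thm-restate}

\spnewtheorem{myclaim}{Claim}{\itshape}{\rmfamily}

\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\Frac}{Frac}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sens}{sens}
\DeclareMathOperator{\dist}{dist}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Doubly Exponential Proximity Bounds for Bin~Packing with Spare Bins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Proximity Bounds for Bin Packing with Spare Bins}
\institute{}

\maketitle

\begin{abstract}
We study the configuration ILP of Bin Packing with $d$ item sizes and largest
matrix entry $\Delta$. Berndt, Jansen and Lassota (SOFSEM 2021) showed that its
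sensitivity and its proximity can be $\Delta^{\Omega(d)}$ if one asks for exact
optima of a specially designed objective function. We ask how much of this
remains if the objective is the number of bins and the integral solution may
use $k$ \emph{spare bins} beyond the optimum.

For every constant $k\ge1$ and all sufficiently large $d$ and $\Delta$, we show
that the worst-case proximity is
$\min\{\Delta^{\Theta(d)},2^{2^{\Theta(d)}}\}$. Thus one spare bin yields a
bound that does not depend on $\Delta$, but this bound is doubly exponential in
$d$, and no constant number of further bins changes that. The lower bound
separates \emph{every} optimal fractional solution from every packing with $k$
spare bins, and it holds for $k$ up to a small constant times
$\sqrt{\log d/\log\log d}$. It uses the recently found instances with a large
additive integrality gap as a black box, although our own instances have gap at
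most one.

The sensitivity admits no bound in terms of $d$ alone. For all $k\ge1$,
$\Delta\ge10$ and even $d\ge4$, the arrival of $2k+1$ items can force a change
of $\frac12\lfloor\Delta/5\rfloor^{d-2}$ bins of an optimal packing in spite of
$k$ spare bins, whereas $2k-1$ items never force a change of any existing bin.
\end{abstract}

\section{Introduction}
Many packing and scheduling algorithms solve an Integer Linear Program (ILP) by
searching near a solution that they already have. This may be a fractional
solution, or an integral solution for a slightly different input. The
\emph{proximity} and the \emph{sensitivity} of the ILP tell how far the search
has to go. Both are usually defined for exact optima. The algorithms, however,
can often afford a small additive error. We study how the two measures change
when such an error is allowed in the Bin Packing problem.

An instance $(s,b)$ consists of $d$ distinct sizes $s\in(0,1]^d$ and
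multiplicities $b\in\mathbb Z_{\ge0}^d$. A \emph{configuration} is a vector
$q\in\mathbb Z_{\ge0}^d$ with $s^\top q\le1$. Let $A$ be the matrix whose
columns are all configurations. Its largest entry is
$\norm{A}_\infty=\lfloor1/\min_is_i\rfloor$. The \emph{configuration ILP} of
Gilmore and Gomory~\cite{GG61} is
\[
  \min\{\norm{x}_1\mid Ax=b,\ x\ge0\text{ integral}\}.
\]
We call its feasible solutions \emph{packings}. We write $\OPT$ for its value
and $\LP$ for the value of its linear relaxation. Let $\Frac(s,b)$ be the set
of optimal fractional solutions. For an integer $k\ge0$, let $\Sol_k(s,b)$ be
the set of packings with at most $\OPT+k$ bins. With
$\dist(X,Y)=\max_{x\in X}\min_{y\in Y}\norm{x-y}_\infty$, we define the
sensitivity and the proximity \emph{with $k$ spare bins} as
\begin{align*}
  \sens_k(s,b,b')&=\dist(\Sol_0(s,b),\Sol_k(s,b')),\\
  \prox_k(s,b)&=\dist(\Frac(s,b),\Sol_k(s,b)).
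\end{align*}
For $k=0$ these are the classical measures. They can only decrease as $k$
grows.

Cook et al.~\cite{CGST86} gave upper bounds on both measures for general ILPs.
Berndt, Jansen and Lassota~\cite{BJL21} proved lower bounds of the form
$\Delta^{\Omega(d)}$ for non-negative matrices with entries at most $\Delta$,
and they embedded their examples into the configuration ILP. The embedding has
two limitations. First, it replaces the number of bins by an objective function
that excludes all unwanted configurations, and the authors point out that
better bounds might hold for the objective $\norm{x}_1$. Second, the examples
amplify a change of a constant number of items through a chain of forced
choices. If these few items may be put into spare bins, there is nothing left
to amplify.

We remove both limitations, and we find the point at which the bound
$\Delta^{\Omega(d)}$ stops being true. For the sensitivity there is no such
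point.

\begin{restatable}{theorem}{thmsens}\label{t:sens}
Let $k\ge1$. For each $\Delta\ge10$ and each even $d\ge4$, there are $d$ sizes
$s$ with $\norm{A}_\infty\le\Delta$ and multiplicities $b\le b'$ with
$\norm{b'-b}_1=2k+1$ such that
$\sens_k(s,b,b')\ge\frac12\lfloor\Delta/5\rfloor^{d-2}$.
\end{restatable}

The number $2k+1$ cannot be replaced by $2k-1$, see
Proposition~\ref{p:few}.

The proximity is harder to bound from below. Suppose that $\OPT\le\LP+k$ held
for all instances. Then rounding down a suitable fractional optimum and packing
the remaining items optimally would show $\prox_k\le d+1$, see
Section~\ref{s:range}. A superlinear bound for every constant $k$ therefore
requires the additive integrality gap to be unbounded. This was established
only recently~\cite{OpenAI26,DA26,Rip26}. We use the following version.

\begin{proposition}[Theorem 1 in~\cite{Rip26}]\label{p:gap}
For every sufficiently large $m$, there is an instance with $m$ items of
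rational sizes in $(1/4,1/2)$ such that $\LP=m/3$ and
$\OPT-\LP=(1/4+o(1))\sqrt{\ln m/\ln\ln m}$.
\end{proposition}

These instances have only $m$ items, so their proximity is $O(m)$. Our main
result turns them into instances whose gap is at most one, but in which all
good packings are very far from all optimal fractional solutions.

\begin{restatable}{theorem}{thmlower}\label{t:lower}
There are constants $c>0$ and $d_0$ with the following property. For each
$d\ge d_0$ and each $\Delta\ge2^{128}$, there is an instance $(s,b)$ with at
most $d$ sizes, $\norm{A}_\infty\le\Delta$ and $\OPT\le\LP+1$ such that
\[
  \norm{x-z}_\infty\ge\min\bigl\{\Delta^{d/400},\,2^{2^{d/69}}\bigr\}
\]
for all $0\le k\le c\sqrt{\ln d/\ln\ln d}$, all $x\in\Sol_k(s,b)$ and all
$z\in\Frac(s,b)$.
\end{restatable}

We have not optimized the constants, and $d_0$ is very large. The second term
of the minimum is unavoidable as soon as there is one spare bin.

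\begin{restatable}{theorem}{thmupper}\label{t:upper}
Every instance $(s,b)$ with $d$ sizes and $\norm{A}_\infty\le\Delta$ satisfies
\[
  \prox_1(s,b)\le\min\bigl\{(656\Delta)^d,\,2^{9d\cdot2^d}\bigr\}.
\]
\end{restatable}

So for constant $k\ge1$, the bound $\Delta^{\Theta(d)}$ is the truth until
$\Delta$ becomes doubly exponential in $d$, and it fails beyond that. Some
restriction on $k$ is needed in both theorems. For $k=0$ there is no bound in
terms of $d$ alone, and $O(\log d)$ spare bins bring the proximity down to
$d+1$. Both facts are proved in Section~\ref{s:range}.

\paragraph*{Rounding the Configuration LP}
A natural way to solve Bin Packing is to compute an optimal fractional
solution, round it down, reopen $R$ of the resulting bins, and pack their
contents together with the leftover items. Theorem~\ref{t:lower} applies to
every algorithm of this kind. It may choose the fractional optimum and the
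reopened bins freely, and it may repack optimally with arbitrary
configurations. Unless $R$ is doubly exponential in $d$, it still loses
$\Omega(\sqrt{\log d/\log\log d})$ bins in the worst case. The proof of
Theorem~\ref{t:upper} shows that with a doubly exponential $R$ and the right
choice of bins, it loses at most one. In the proximity example
of~\cite{BJL21}, by comparison, the optimal integral solutions are themselves
optimal fractional solutions, so the bound there concerns a badly chosen
fractional optimum.

\paragraph*{Related Work}
The closest work is~\cite{BJL21}, and we take two ideas from it. One is the
bidiagonal chain that multiplies a change at each step. The other is to attach
this chain to a small instance that can be solved fractionally but not
integrally, which there is built from the Petersen graph. The proof of
Theorem~\ref{t:upper} combines the use of the Steinitz lemma by Eisenbrand and
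Weismantel~\cite{EW20} with the greedy insertion of small items of Fernandez de
la Vega and Lueker~\cite{FL81}.

One spare bin is known to help in other respects. Jansen and
Solis-Oba~\cite{JS11} gave an $\OPT+1$ algorithm whose running time is
polynomial for constant $d$. Optimal packings can need $2^{\Omega(d)}$ distinct
configurations~\cite{JPT25}, but Jansen, Ohnesorge and Pirotton~\cite{JOP26}
recently showed that $O(d)$ configurations suffice with one spare bin. By
Theorem~\ref{t:lower}, the proximity does not collapse in this way.

Jansen and Klein~\cite{JK20} proved a doubly exponential lower bound on the
\emph{vertex distance} of Bin Packing, which counts the bins whose
configuration is not a vertex of the integer hull of the knapsack polytope.
They also use doubly exponentially small items, but they do not allow spare
bins. Lower bounds with additive error are known for rounding procedures that
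only use the configurations of a given fractional
solution~\cite{EPR13,NNN12}. For online makespan scheduling in the migration
model of~\cite{SSS09}, which is one motivation of~\cite{BJL21}, a lower bound of
$2^{\Omega(1/\varepsilon)}$ on the migration factor of deterministic
$(1+\varepsilon)$-competitive algorithms appeared in~\cite{Mig26}. There the
capacity is relaxed instead of the number of bins.

The additive integrality gap is at most logarithmic by a theorem of Hoberg and
Rothvoss~\cite{HR17}. It was first shown to be unbounded in~\cite{OpenAI26}.
Doron-Arad~\cite{DA26} obtained an unbounded gap with three items per bin, which
already suffices for our construction when $k$ is constant. The bound in
Proposition~\ref{p:gap} is due to Ripatti~\cite{Rip26}.

\section{Sensitivity with Spare Bins}
We first give an example in which $2k+1$ new items force a large change. Then
we show that $2k-1$ new items cannot do so. In all our examples, an
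\emph{anchor} is an item of size more than $1/2$. No two anchors share a bin,
so a solution with an anchor in every bin is optimal.

\subsection{Sensitivity for $2k+1$ New Items}
The idea is to spread the free space of an optimal packing very thinly over
many bins. The new items need more space than the spare bins offer, so some of
this free space has to be collected.

Let $g=\lfloor\Delta/5\rfloor\ge2$, $L=d-2$, $t=2k+1$ and
$h=(k+1/4)/t\in[5/12,1/2)$. For $1\le i\le L$, define
\[
  \sigma_i=\frac{1-(-1/g)^i}{g+1}.
\]
These numbers are distinct and lie in $[1/(2g),1/g]$. As $L$ is even, they
satisfy
\begin{equation}\label{e:sigma}
  g\sigma_1=1,\qquad \sigma_i+g\sigma_{i+1}=1\quad(1\le i<L),\qquad
  (g+1)\sigma_L=1-g^{-L}.
\end{equation}
The $d$ sizes are $h\sigma_1,\dots,h\sigma_L$, the size $h$, and the anchor
size $1-h$. All of them exceed $1/(5g)$, so $\norm{A}_\infty\le\Delta$. Call an
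item of size $h\sigma_i$ an $i$-item. Each of the following configurations
consists of one anchor and the listed items:
\begin{itemize}
\item $C_0$ has $g$ many $1$-items;
\item $C_i$, for $1\le i<L$, has one $i$-item and $g$ many $(i+1)$-items;
\item $Z$ has $g+1$ many $L$-items.
\end{itemize}
Apart from the anchors, $C_1,\dots,C_{L-1}$ are columns of ILP~(I)
in~\cite{BJL21}. By~\eqref{e:sigma}, each $C_i$ fills a bin completely, and $Z$
leaves free space $hg^{-L}$.

Let $\lambda=t(g+1)$. Let $x$ consist of $\lambda g^i$ copies of $C_i$ for
$i=0,2,\dots,L-2$ and of $tg^L$ copies of $Z$. Put $N=\norm{x}_1$ and $b=Ax$.
Then $b$ has $N$ anchors and $\lambda g^i$ many $i$-items for each $i$, and
$x\in\Sol_0(s,b)$. We obtain $b'$ from $b$ by adding $t$ items of size $h$.

\begin{myclaim}\label{c:perfect}
The items of $b'$ have total size $N$ and fit into $N$ bins.
\end{myclaim}
\begin{proof}
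The free space in $x$ is $tg^L\cdot hg^{-L}=th$, which is the size of the new
items. So the total size of $b'$ is $N$, and the items other than anchors have
total size $Nh$. We split these items into groups. Each new item forms its own
group. For each odd $i<L$, we form $\lambda g^i$ groups of one $i$-item and $g$
many $(i+1)$-items. Every group has size exactly $h$. Hence there are $N$
groups, one for each anchor. \qed
\end{proof}

\thmsens*
\begin{proof}
Let $x'\in\Sol_k(s,b')$. By Claim~\ref{c:perfect}, the free space in $x'$ is at
most $k$. Hence $x'_Z\le kg^L/h$, and
\[
  x_Z-x'_Z\ge\frac{th-k}{h}\,g^L=\frac{g^L}{4h}\ge\frac{g^{d-2}}2 .
\]
This holds for every such $x'$, which proves the theorem. \qed
\end{proof}

\subsection{Sensitivity for Fewer New Items}
\begin{proposition}\label{p:few}
Let $b\le b'$ and $\norm{b'-b}_1\le2k-1$. Then every $x\in\Sol_0(s,b)$ extends
to a packing in $\Sol_k(s,b')$ by opening new bins for the new items. In
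particular, $\sens_k(s,b,b')\le2k-1$.
\end{proposition}
\begin{proof}
Suppose that $u$ new items are larger than $1/2$ and that $v$ are not. They fit
into $u+\lceil v/2\rceil$ bins. If we delete the new items from an optimal
packing of $b'$, at least $u$ bins become less than half full, and these can be
merged in pairs. Thus $\OPT(b)\le\OPT(b')-\lfloor u/2\rfloor$. The extension of
$x$ therefore exceeds $\OPT(b')$ by at most
$\lceil u/2\rceil+\lceil v/2\rceil\le\lfloor(u+v+2)/2\rfloor\le k$ bins. \qed
\end{proof}

\section{Proximity with Spare Bins}
We begin with the construction for Theorem~\ref{t:lower}. Next we prove the
upper bound of Theorem~\ref{t:upper}. Finally, we treat the cases of no spare
bin and of logarithmically many.

\subsection{Lower Bound on the Proximity}
A \emph{core} with parameters $M$ and $\gamma\ge1$ is an instance of $3M$ items
with sizes $1/3+a_1,\dots,1/3+a_{3M}\in(1/4,1/2)$ such that $\LP=M$ and
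$\OPT=M+\gamma$. Note that $|a_i|<1/6$. Call a triple of items \emph{good} if
its values $a_i$ have sum at most $0$. We need two properties of a core.
\begin{itemize}
\item[(A)] It has a fractional solution of value $M$ that uses only good
triples. Indeed, $\LP=M$ and no configuration has four items.
\item[(B)] Its items contain at most $M-\gamma$ disjoint good triples. Indeed,
given $\nu$ such triples, the other items fit into $2(M-\nu)$ bins, so
$M+\gamma\le2M-\nu$.
\end{itemize}

The plan is as follows. By (B), an integral solution needs a little extra room
for $\gamma$ triples, which is far more than the spare bins can deal with. A
chain of item sizes supplies this room, and the number of bins involved grows
along the chain. A spare bin can absorb many small items and could thereby cut
the chain. We therefore pass to smaller items only gradually: each time the
item size is squared, the chain is first given enough steps to stay ahead of
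the spare bins. In the last part of the chain, the number of bins shrinks
again until a single item is left over. This item costs an integral solution
one bin. It also has a positive fractional cost, which keeps all fractional
optima from using the chain.

Fix a core, an integer $n\ge3$, and an integer $\ell\ge40$ with
$\ell\equiv n\pmod2$. For $j\ge0$, let
\[
  g_j=2^{2^j},\qquad m_j=g_j+1,\qquad \delta_j=g_j^{-4},\qquad
  h_j=m_j\delta_j+\delta_{j+1}.
\]
Then $m_0=3$, and
\begin{equation}\label{e:scales}
  \delta_{j+1}=\delta_j^2,\qquad \delta_j\le\tfrac1{16},\qquad
  m_j\delta_j\le\tfrac3{16},\qquad h_j<\tfrac14,\qquad h_{j+1}<\delta_j .
\end{equation}
The last inequality reads $(g+1)g^{-4}+g^{-8}<g^{-2}$ for $g=g_{j+1}$. We also
put
\[
  \tau=g_1^{-40}=2^{-80},\qquad \varepsilon=g_{n-1}^{-\ell},\qquad
  D=1/\delta_{n+2}=2^{2^{n+4}}=g_{n-1}^{32}.
\]

Every anchor will have a \emph{type} $j\in\{0,\dots,n+1\}$. Every other item
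will have a \emph{class} $j\in\{0,\dots,n+2\}$ and a size very close to
$\delta_j$. We say that an anchor of type $j$ provides $m_j$ \emph{slots} of
class $j$ and one slot of class $j+1$. Each item also has a \emph{weight} $w$,
which is zero except for the items of the chain.

\paragraph*{The chain}
Let $t$ be the smallest odd positive integer with
$W:=\varepsilon g_{n+1}^{\,t}\ge M$. Then $t\le\ell+M+1$. The chain consists of
kinds of items $v_1,\dots,v_L$. Their classes and their \emph{magnitudes}
$\omega_1,\dots,\omega_L$ are given by the following table, read class by class
and from left to right.
\[
\begin{array}{l@{\qquad}l}
  \text{class} & \text{magnitudes}\\ \hline
  \rule{0pt}{2.8ex}j=1,\dots,n-2 & g_j^{-20},\ g_j^{-21},\ \dots,\ g_j^{-40}\\[3pt]
  n-1 & g_{n-1}^{-20},\ g_{n-1}^{-21},\ \dots,\ g_{n-1}^{-\ell}=\varepsilon\\[3pt]
  n & \varepsilon\\[3pt]
  n+1 & \varepsilon,\ \varepsilon g_{n+1},\ \dots,\ \varepsilon g_{n+1}^{\,t}=W
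\end{array}
\]
The last magnitude of each class equals the first magnitude of the next one.
We set $w(v_r)=(-1)^r\omega_r$. The only member of the chain in class $n$ has
index $r^*=21(n-2)+\ell-18$, and $L=r^*+t+1$. Both $r^*$ and $L$ are even. In
particular, $w(v_{r^*})=\varepsilon$.

All magnitudes are powers of two, and $W$ is the largest. So
$\lambda_r=W/\omega_r$ is a positive integer. We have $\lambda_1\ge M$ and
$\lambda_L=1$. Let $N=\sum_{r=1}^L\lambda_r$.

\paragraph*{The instance}
Let $\eta=1/(2WD^2)$. The instance $(s,b)$ has the following items.
\begin{itemize}
\item \emph{Anchors.} There are $M$ anchors of type $0$ and $N$ anchors of each
type $1,\dots,n+1$. An anchor of type $j$ has size $1-h_j$. Let $T$ be the
total number of anchors.
\item \emph{Core items.} For $1\le i\le3M$, there is one item of class $0$ and
size $\delta_0+\eta\tau a_i$.
\item \emph{Chain items.} There are $\lambda_r$ copies of $v_r$. If $v_r$ has
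class $j$, its size is $\delta_j+\eta w(v_r)$.
\item \emph{Neutral items.} For $1\le j\le n+2$, we add items of class $j$ and
size $\delta_j$ until there are as many items of class $j$ as slots of class
$j$.
\end{itemize}
The last step is possible, since each class $j\ge1$ has at least $N$ slots.
Class $0$ also has as many items as slots, namely $3M$. The number of distinct
sizes is at most
\begin{equation}\label{e:count}
  3M+2(n+2)+L\le4M+23n+2\ell .
\end{equation}

The \emph{base size} of an item of class $j$ is $\delta_j$, and that of an
anchor is its size. Base sizes are positive multiples of $1/D$, and each size
is within $1/(2D^2)$ of the base size. It follows that the size of an item
determines its type or class and its weight. Moreover, all sizes exceed
$1/(D+1)$. So a configuration has at most $D$ items, and
$\norm{A}_\infty\le D$. The total base size of a configuration is then at most
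$1+1/(2D)$. Being a multiple of $1/D$, it is at most $1$.

For a function $y$ on the items and a multiset $q$ of items, let $y(q)$ be the
sum of $y$ over $q$. A multiset is \emph{regular of type $j$} if it consists of
one anchor of type $j$, exactly $m_j$ items of class $j$, and one item of class
$j+1$. Its base size is then exactly $1$. For $j\ge1$, let $E_j$ be the regular
multiset of type $j$ that has only neutral items beside the anchor.

\begin{myclaim}\label{c:regular}
A regular multiset $q$ of type $j\ge1$ fits into a bin if and only if
$w(q)\le0$. A regular multiset $q$ of type $0$ fits if and only if either
$w(q)\le-\tau$, or $w(q)=0$ and its core items form a good triple.
\end{myclaim}
\begin{proof}
For $j\ge1$, the size of $q$ is $1+\eta w(q)$. For $j=0$, it is
$1+\eta(w(q)+\tau a)$, where $a$ is the sum of the three values $a_i$, so
$|a|<1/2$. Here $w(q)$ is the weight of the item of class $1$. Since $n\ge3$,
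this weight is zero or has absolute value at least $\tau$. \qed
\end{proof}

We control all other configurations by prices. Let $\pi$ assign $\delta_j^2$ to
each item of class $j$, and $1-m_j\delta_j^2-\delta_{j+1}^2$ to each anchor of
type $j$. Then $\pi(q)=1$ for every regular $q$. Let $\hat w$ agree with $w$ on
the classes $1,\dots,n$, and let it be zero on all other items. Every class has
as many items as slots. The copies of $v_r$ have total weight $(-1)^rW$, and
$L$ and $r^*$ are even. Therefore
\begin{equation}\label{e:totals}
  \pi(b)=T,\qquad w(b)=0,\qquad \hat w(b)=0 .
\end{equation}
On class $j$ we have $|\hat w|\le g_j^{-20}=\delta_j^5$; for $j=n$ this uses
$\ell\ge40$. Let $\pi^+$ be the function that assigns $\pi+|\hat w|$ to each
item.

\begin{myclaim}\label{c:irregular}
Every configuration $q$ that is not regular satisfies $\pi^+(q)<1$. If it
contains an anchor of type $0$, then $\pi^+(q)\le1-\tau$.
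\end{myclaim}
\begin{proof}
An item of class $i$ has $\pi^+\le2\delta_i^2$. Hence items of classes at least
$i$ with total base size at most $V$ contribute at most $2\delta_iV$ to
$\pi^+$. If $q$ has no anchor, this gives $\pi^+(q)\le2\delta_0<1$.

Otherwise $q$ has exactly one anchor, say of type $j$. Write $\delta=\delta_j$
and $m=m_j$. The other items have total base size at most
$h_j=m\delta+\delta^2$. By~\eqref{e:scales}, their classes are at least $j$,
and the number $u$ of items of class $j$ is at most $m$. These $u$ items
contribute at most $u\delta^2+m\delta^5\le u\delta^2+\frac3{16}\delta^4$. For
the items of higher classes there are two cases.

If $u<m$, their base size is at most $(m-u)\delta+\delta^2\le2(m-u)\delta$. So
they contribute at most $2\delta^2\cdot2(m-u)\delta\le(m-u)\delta^2$.

If $u=m$, their base size is at most $\delta^2=\delta_{j+1}$. None of them has
class $j+1$, since $q$ would then be regular. So they contribute at most
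$2\delta^4\cdot\delta^2\le\delta^4/128$.

In both cases, the items beside the anchor contribute at most
$m\delta^2+\delta^4/2$. The anchor contributes $1-m\delta^2-\delta^4$. Thus
$\pi^+(q)\le1-\delta_j^4/2$. For $j=0$, we have
$\delta_0^4/2=2^{-17}\ge\tau$. \qed
\end{proof}

The chain can be paired up in two ways. One gives a fractional solution and the
other an integral one.

\begin{myclaim}\label{c:values}
We have $\LP=T$ and $\OPT\le T+1$.
\end{myclaim}
\begin{proof}
By Claim~\ref{c:irregular}, every configuration has $\pi(q)\le1$. Hence
$\LP\ge\pi(b)=T$.

For $1\le r<L$, let $\mu_r=\max\{\omega_r,\omega_{r+1}\}$, and let $j$ be the
class of $v_r$. The \emph{link} $C_r$ is the regular multiset of type $j$ that
has $\mu_r/\omega_r$ copies of $v_r$, $\mu_r/\omega_{r+1}$ copies of $v_{r+1}$,
and neutral items in all other slots. It is well defined: if $v_{r+1}$ has
class $j$, the two numbers of copies are $1$ and $g_j$ in some order, and if
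$v_{r+1}$ has class $j+1$, both are $1$. We have $w(C_r)=0$, so $C_r$ fits into
a bin. Moreover, $W/\mu_r\le\lambda_r$ copies of $C_r$ contain exactly all
copies of $v_r$ and of $v_{r+1}$.

For the fractional solution, take $W/\mu_r$ copies of $C_r$ for every odd $r$.
This packs all chain items and uses at most $N$ anchors. Use $E_j$ for every
remaining anchor of type $j\ge1$. Finally, take the fractional solution from
(A), and complete each of its triples by an anchor of type $0$ and a neutral
item of class $1$. All slots are filled, so exactly the available neutral items
are used. By Claim~\ref{c:regular}, this is a feasible solution of value $T$.

For the integral solution, give each anchor its own bin. Take $W/\mu_r$ copies
of $C_r$ for every even $r<L$. This packs all copies of $v_2,\dots,v_{L-1}$.
Put the only copy of $v_L$ into an additional bin. Split the core items
arbitrarily into $M$ triples, and put each triple and one copy of $v_1$ with an
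anchor of type $0$. Put each of the other $\lambda_1-M$ copies of $v_1$ with
its own unused anchor of type $1$. So far, at most $N$ anchors of positive type
have been used. Now distribute the neutral items over the free slots of their
classes. One slot of class $n+1$ stays empty. By Claim~\ref{c:regular}, every
bin with an anchor is contained in a regular multiset that fits. This packing
has $T+1$ bins. \qed
\end{proof}

The next two claims show that the single coordinate $E_n$ separates the
fractional optima from the good packings. Both use that
$\sum_qx_q\,y(q)=y(b)$ for every solution $x$ of $Ax=b$ and every function $y$
on the sizes.

\begin{myclaim}\label{c:frac}
Every $z\in\Frac(s,b)$ satisfies $z_{E_n}=N$.
\end{myclaim}
\begin{proof}
We have $\sum_qz_q(1-\pi(q))=\LP-T=0$. By Claim~\ref{c:irregular}, all
configurations in the support of $z$ are regular. By Claim~\ref{c:regular},
they have $w(q)\le0$. Since $w(b)=0$, they all have $w(q)=0$.

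Let $q$ be in the support. If its type is less than $n$, then
$\hat w(q)=w(q)=0$. If its type is $n+1$, then $\hat w(q)=0$ by definition. If
its type is $n$, then $\hat w(q)$ is $\varepsilon$ times the number of copies
of $v_{r^*}$ in $q$. As $\hat w(b)=0$, this number is always zero. So if $q$
has type $n$, its items of class $n$ are neutral. Since $w(q)=0$, its item of
class $n+1$ is neutral as well. Hence all $N$ anchors of type $n$ are covered
by $E_n$. \qed
\end{proof}

\begin{myclaim}\label{c:int}
If $k\le\tau\gamma-2$, then every $x\in\Sol_k(s,b)$ satisfies
$x_{E_n}\le N-D^{(\ell-3)/32}$.
\end{myclaim}
\begin{proof}
Define the \emph{loss} of a bin with configuration $q$ as
$1-\pi(q)-\hat w(q)$. By~\eqref{e:totals} and Claim~\ref{c:values}, the bins of
$x$ have total loss $\norm{x}_1-T\le k+1$. We now bound the losses from below.

A bin that is not regular has positive loss by Claim~\ref{c:irregular}. A
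regular bin of type less than $n$ has loss $-w(q)\ge0$, and one of type $n+1$
has loss $0$. A regular bin of type $n$ has loss $0$ if it equals $E_n$, and
loss at least $-m_n\varepsilon$ otherwise. At most $N-x_{E_n}$ bins are of the
last kind.

Now consider the $M$ bins with an anchor of type $0$. By (B), at most
$M-\gamma$ of them are regular and contain a good triple. Each of the others
has loss at least $\tau$, by Claim~\ref{c:regular} if it is regular and by
Claim~\ref{c:irregular} if it is not. Altogether,
\[
  k+1\ge\tau\gamma-m_n\varepsilon\,(N-x_{E_n}).
\]
We have $\tau\gamma\ge k+2$ and $m_n\le g_{n-1}^3$. Hence
\[
  N-x_{E_n}\ge\frac1{m_n\varepsilon}\ge g_{n-1}^{\ell-3}=D^{(\ell-3)/32},
\]
as claimed. \qed
\end{proof}

It remains to choose the parameters.

\thmlower*
\begin{proof}
Let $d$ be sufficiently large and $M=\lfloor d/12\rfloor$.
Proposition~\ref{p:gap} with $m=3M$ gives a core with
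$\gamma\ge\frac15\sqrt{\ln d/\ln\ln d}$. Take $c=\tau/8$. For large $d$, every
$k$ in the stated range then satisfies $k\le\tau\gamma-2$.

Let $n$ be the largest integer with $n\le d/69$ and $2^{2^{n+4}}\le\Delta$.
Since $\Delta\ge2^{128}$, we have $n\ge3$. Choose
$\ell\in\{\lfloor d/6\rfloor-1,\lfloor d/6\rfloor\}$ with
$\ell\equiv n\pmod2$. By~\eqref{e:count}, the instance has at most $d$ sizes.
It satisfies $\norm{A}_\infty\le D\le\Delta$, and $\OPT\le\LP+1$ by
Claim~\ref{c:values}. Claims~\ref{c:frac} and~\ref{c:int} give
\[
  \norm{x-z}_\infty\ge z_{E_n}-x_{E_n}\ge D^{(\ell-3)/32}.
\]
By the maximality of $n$, we have $D^2>\Delta$ or $n=\lfloor d/69\rfloor$. In
the first case, the bound is at least $\Delta^{(\ell-3)/64}\ge\Delta^{d/400}$.
In the second case, it is at least $D\ge2^{2^{d/69}}$. \qed
\end{proof}

The construction accepts any core. A better bound in Proposition~\ref{p:gap}
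would therefore extend the range of $k$ in proportion.

\subsection{Upper Bound on the Proximity}\label{s:upper}
We first repack the large items without any loss, and then insert the small
items greedily with the help of the spare bin. The threshold between large and
small is placed at a sufficiently wide gap in the sequence of sizes. We use the
Steinitz lemma in the following form.

\begin{proposition}[\cite{GS80}]\label{p:steinitz}
Fix any norm on $\mathbb R^j$. Finitely many vectors of norm at most $1$ that
sum to zero can be ordered so that all partial sums have norm at most $j$.
\end{proposition}

Let $s_1>\dots>s_d$ and $z\in\Frac(s,b)$. Let $z'$ be a vertex of the polytope
$\{y\mid Ay=b,\ \lfloor z\rfloor\le y\le\lceil z\rceil\}$ that minimizes
$\norm{y}_1$. Then $z'\in\Frac(s,b)$, and $z'$ has at most $d$ fractional
entries. Put
\[
  \bar z=\lfloor z'\rfloor,\qquad K=\norm{\bar z}_1,\qquad
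  \rho=b-A\bar z,\qquad f=\OPT-K .
\]
Note that $\norm{\bar z-z}_\infty\le1$. The leftover items $\rho$ have the
fractional solution $z'-\bar z$ of value $\LP-K$. Rounding this solution up and
deleting surplus items packs $\rho$ into at most $d$ bins. Thus
\begin{equation}\label{e:residual}
  s^\top\rho\le\LP-K\le f\le d .
\end{equation}
Let $p_1,\dots,p_K$ be the bins of $\bar z$. For $0\le j\le d$, define
$P_j=e^{4d}\prod_{i=1}^j(3/s_i)$.

\begin{myclaim}\label{c:large}
For each $0\le j\le d$, there is a set $S\subseteq\{1,\dots,K\}$ with
$|S|+1\le P_j$ such that the items of sizes $s_1,\dots,s_j$ in
$\rho+\sum_{i\in S}p_i$ fit into $|S|+f$ bins.
\end{myclaim}
\begin{proof}
For $j=0$, take $S=\emptyset$. Let $j\ge1$. Let $\phi$ be the projection onto
the first $j$ coordinates, and use the norm $\norm{u}_s=\sum_{i\le j}s_i|u_i|$
on $\mathbb R^j$. Let $q_1,\dots,q_{K+f}$ be the bins of an optimal packing.
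The vectors $\xi_i=\phi(q_i-p_i)$, $1\le i\le K$, have norm at most $2$. Their
sum is $\sigma=\phi(\rho-\sum_{i>K}q_i)$, which has norm at most $2d$
by~\eqref{e:residual}.

Let $S$ be a smallest set with $\sum_{i\in S}\xi_i=\sigma$. Then
\[
  \phi\Bigl(\rho+\sum_{i\in S}p_i\Bigr)
  =\sum_{i\in S}\phi(q_i)+\sum_{i>K}\phi(q_i),
\]
which is a packing into $|S|+f$ bins.

To bound $|S|$, apply Proposition~\ref{p:steinitz}, scaled by $2$, to the
vectors $\xi_i$ with $i\in S$ together with $d$ copies of $-\sigma/d$. All
partial sums in the resulting order have norm at most $2d$. After we delete the
$d$ copies, all partial sums have norm at most $4d$. Including the empty sum,
there are $|S|+1$ of them. They are integral, and they are distinct, since
otherwise we could remove vectors with sum zero from $S$. The number of
integral points of norm at most $4d$ is at most
\[
  \sum_{u\in\mathbb Z^j}e^{4d-\norm{u}_s}
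  =e^{4d}\prod_{i=1}^j\Bigl(1+\frac2{e^{s_i}-1}\Bigr)\le P_j .
\]
Hence $|S|+1\le P_j$. \qed
\end{proof}

\thmupper*
\begin{proof}
Let $j\in\{0,\dots,d\}$ be the smallest index such that $j=d$ or
$s_{j+1}\le1/(2P_j)$. Take $S$ from Claim~\ref{c:large}, and put $B=|S|+f$.
Then $B+1\le P_j+d\le2P_j$.

We keep the bins $p_i$ with $i\notin S$. The remaining items have total size at
most $B$ by~\eqref{e:residual}. Pack those of sizes $s_1,\dots,s_j$ into $B$
bins, and open one more bin. Every item that is still unpacked has size at most
$1/(B+1)$. Insert these items one by one into any of the $B+1$ bins that has
room. This never fails, as otherwise each of these bins would have load more
than $B/(B+1)$, and their total load would exceed $B$. We obtain a packing $x$
with at most $K-|S|+B+1=\OPT+1$ bins. It arises from $\bar z$ by removing $|S|$
bins and adding at most $B+1$. Therefore
\[
  \norm{x-z}_\infty\le B+2\le P_j+d+1\le2P_j .
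\]

Since $1/s_i<\Delta+1\le2\Delta$, we have
$2P_j\le2P_d\le(12e^4\Delta)^d\le(656\Delta)^d$. For the second bound, the
choice of $j$ gives $P_{i+1}=3P_i/s_{i+1}<6P_i^2$ for all $i<j$. This means
$6P_{i+1}<(6P_i)^2$. Hence $2P_j\le(6e^{4d})^{2^j}\le2^{9d\cdot2^d}$. \qed
\end{proof}

The proof relies on~\eqref{e:residual}: the leftover items of a fractional
optimum never need more space than the $f$ missing bins provide. Newly arriving
items can need more space than the increase of $\OPT$ provides, and
Theorem~\ref{t:sens} exploits exactly this.

\subsection{Proximity with No or Many Spare Bins}\label{s:range}
A shortened version of our construction shows that Theorem~\ref{t:upper} needs
its spare bin.

\begin{proposition}\label{p:zero}
There is a constant $d$ such that $\prox_0$ is unbounded on the instances with
at most $d$ sizes.
\end{proposition}
\begin{proof}
Fix a core. Let $g\ge2$ be an integer, $\delta=1/(32g)$, and let $\eta>0$ be
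sufficiently small. We take
\begin{itemize}
\item $M$, $M$ and $gM$ anchors of types $0$, $1$ and $2$, which leave free
space $7/16$, $3/32$ and $\delta+\eta/g$, respectively;
\item $3M$ core items of sizes $1/8+\eta a_i$;
\item $M$ \emph{medium} items of each of the sizes $1/16$ and $1/16-\eta$;
\item $gM$ \emph{tiny} items of each of the sizes $\delta$ and
$\delta+\eta/g$.
\end{itemize}
There are at most $3M+7$ sizes. Define a fractional solution $z$ as follows.
The anchors of type $0$ get good triples as in (A) and one item of size $1/16$
each. Those of type $1$ get one item of size $1/16-\eta$ and $g$ items of size
$\delta+\eta/g$. Those of type $2$ get one item of size $\delta$. If we
exchange the two medium sizes and the two tiny sizes, then arbitrary triples
fit, and we obtain a packing. So $\LP$ and $\OPT$ both equal the number of
anchors.

Consider any optimal packing. Every bin has an anchor. Core items fit only with
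anchors of type $0$, at most three at a time, so each such anchor gets exactly
three. Then each anchor of type $0$ or $1$ has room for at most one medium
item, and those of type $2$ for none. So each anchor of type $0$ or $1$ gets
exactly one. The room that is left holds at most $0$, $g$ and $1$ tiny items,
respectively, and by counting these numbers are attained.

By (B), some triple is not good, and its medium item has size $1/16-\eta$.
Hence some anchor of type $1$ gets an item of size $1/16$, and therefore $g$
items of size $\delta$. So at most $gM-g$ anchors of type $2$ get an item of
size $\delta$, compared to $gM$ in $z$. Thus $\prox_0\ge g$. \qed
\end{proof}

At the other end, the proximity is linear once $k$ reaches the worst-case
integrality gap.

\begin{proposition}\label{p:many}
There is a constant $C$ such that every instance with $d$ sizes satisfies
$\prox_k(s,b)\le d+1$ for all $k\ge C\ln(d+1)$.
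\end{proposition}
\begin{proof}
Let $z\in\Frac(s,b)$, and define $\bar z$, $K$ and $\rho$ as in
Section~\ref{s:upper}. The instance $(s,\rho)$ has fractional value at most
$\LP-K\le d$. Hoberg and Rothvoss~\cite{HR17} proved that every instance
satisfies $\OPT\le\LP+O(\log(\LP+2))$. So for a suitable $C$, an optimal
packing of $\rho$ has at most $\LP-K+k$ bins. It also has at most $d$ bins.
Adding it to $\bar z$ gives some $x\in\Sol_k(s,b)$ with
$\norm{x-z}_\infty\le d+1$. \qed
\end{proof}

We leave open the values of $k$ between the orders $\sqrt{\log d/\log\log d}$
and $\log d$. For a constant number of spare bins, Theorems~\ref{t:lower}
and~\ref{t:upper} agree up to the constants in the exponents.

\begin{corollary}
Let $k\ge1$ be fixed, let $d$ be sufficiently large, and let
$\Delta\ge2^{128}$. The supremum of $\prox_k(s,b)$ over all instances with at
most $d$ sizes and $\norm{A}_\infty\le\Delta$ lies between
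$\min\{\Delta^{\Omega(d)},2^{2^{\Omega(d)}}\}$ and
$\min\{\Delta^{O(d)},2^{2^{O(d)}}\}$. Without a bound on $\norm{A}_\infty$, it
is $2^{2^{\Theta(d)}}$.
\end{corollary}

\end{document}
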